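# Squared Slack Variables for Optimization Problems with Manifold-Valued Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared slack variables turn classical inequality constraints into equality constraints. We ask whether this remains possible for a constraint $g(p)\in\mathcal K$, where $\mathcal K$ is a $k$-dimensional submanifold with corners. It does, provided that $k(k-1)/2$ redundant variables are admitted. Our main result is that this number is optimal up to an additive constant: for every $k\ge5$, there is a convex body in $\mathbb R^k$ which requires at least $k(k-1)/2-6$ of them. We also show that a proper open parametrization of $\mathcal K$ preserves nondegenerate minimizers exactly when it is a squared slack substitution without redundant variables. The existence of such a parametrization is undecidable.

**MSC.** 90C30, 90C46, 57R18, 57S17

## 1 Introduction

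One of the oldest devices of nonlinear programming removes inequality constraints altogether. The problem

$$\text{Minimize } f(p),\ \text{ where } p\in\mathbb R^m,\qquad\text{s.t. } g_j(p)\le0,\quad j=1,\dots,n, \tag{1.1}$$

is replaced by

$$\text{Minimize } f(p),\ \text{ where } (p,s)\in\mathbb R^m\times\mathbb R^n,\qquad\text{s.t. } g_j(p)=-s_j^2,\quad j=1,\dots,n. \tag{1.2}$$

Local minimizers and the linear independence constraint qualification (LICQ) carry over. Points which satisfy the second-order necessary conditions of (1.2) yield Karush–Kuhn–Tucker (KKT) points of (1.1), and nondegenerate minimizers remain nondegenerate; see [4, §3.3.2] and [12].

Bergmann, Herzog, Ortiz López and Schiela [3] generalized (1.1) to

$$\text{Minimize } f(p),\ \text{ where } p\in\mathcal M,\qquad\text{s.t. } g(p)\in\mathcal K. \tag{1.3}$$

Here $g\colon\mathcal M\to\mathcal N$ maps between manifolds, and $\mathcal K\subset\mathcal N$ is a submanifold with corners of dimension $k$. We ask whether (1.3) can likewise be reduced to an equality constrained problem

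$$\text{Minimize } f(p),\ \text{ where } (p,z)\in\mathcal M\times\mathcal Z,\qquad\text{s.t. } g(p)=\sigma(z). \tag{1.4}$$

The manifold $\mathcal Z$ should have no boundary. The map $\sigma\colon\mathcal Z\to\mathcal K$ should locally express each active constraint as the square of a coordinate. We then call $\mathcal Z$ a *slack manifold* and $e=\dim\mathcal Z-k$ its *excess*. In (1.2) the excess is zero. In general, it equals the nullity of the KKT matrix of (1.4) above a nondegenerate minimizer of (1.3).

The difficulty is that the inequalities describing $\mathcal K$ exist only in charts and need not admit a global numbering. Think of a planar region shaped like a teardrop. Its boundary is a single curve, which calls for a single slack variable. At the tip, however, this curve represents two independent constraints.

We show that the resulting cost is quadratic in the dimension. If $e(k)$ is the smallest excess that suffices for all $\mathcal K$ of dimension $k$, then

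$$\binom k2-6\ \le\ e(k)\ \le\ \binom k2. \tag{1.5}$$

The lower bound already holds for a convex body in $\mathbb R^k$.

When the facets of $\mathcal K$ have global defining functions, excess zero is achieved by reflecting in them. This construction is found in [11] and, in the Nash category, in [7]. Local properties of general smooth parametrizations of feasible sets are analyzed in [15]. In the language of orbifolds, the teardrop is one of Thurston's bad examples [19, Ch. 13], and the upper bound in (1.5) is an application of the classical frame bundle construction [17, §2.4].

Our main contribution is the lower bound, which says that the frame bundle can hardly be improved. Browder's theorem on homologically trivial free actions [6] gives the linear bound $k-1$ for our examples, and we know of no earlier superlinear bound. Other quantitative obstructions for orbifolds concern their connectivity [14] and the ranks of regular vector bundles [2]. Our proof uses Carlsson's complex [8] and its minimal model [1], together with a degree estimate modulo symmetric polynomials.

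Section 2 introduces slack manifolds and establishes their existence. In Section 3 we characterize excess zero by the preservation of nondegeneracy. Section 4 attaches a family of involutions to each slack manifold and derives first obstructions, including undecidability. Sections 5 and 6 supply the geometric and algebraic ingredients of the lower bound, which is proved in Section 7.

Manifolds are of class $C^\infty$, second countable and of constant dimension. They have no boundary unless corners are mentioned. A chart centered at a point maps that point to $0$. Squares and inequalities of vectors are understood componentwise. Cohomology has coefficients in the field $\mathbb F$ with two elements.

## 2 Slack Manifolds

**Assumption 2.1.** The maps $f$ and $g$ are smooth, and $\mathcal K$ is a nonempty, closed, connected submanifold with corners of dimension $k$ in the $n$-manifold $\mathcal N$.

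After a linear change of the coordinates used in [3], this means that every $q\in\mathcal K$ is the center of an *adapted chart*

$$\psi=(x,y,\hat y)\colon\mathcal U\to\mathbb R^\ell\times\mathbb R^{k-\ell}\times\mathbb R^{n-k},\qquad \mathcal K\cap\mathcal U=\{x\ge0,\ \hat y=0\}.$$

We take $\psi(\mathcal U)$ to be an open cube. The number $\ell$ is the *index* of $q$. The germs of the sets $\mathcal K\cap\{x_j=0\}$ are the *local facets* at $q$. They do not depend on the chart; see, e.g., [13]. If coordinates $x_j$ and $x_i'$ of two adapted charts describe the same local facet at a point, then Hadamard's lemma gives

$$x_i'=a_jx_j\quad\text{on }\mathcal K\text{ near that point, with a smooth function } a_j>0. \tag{2.1}$$

**Definition 2.2.** A *slack manifold* for $\mathcal K$ with *excess* $e$ is a manifold $\mathcal Z$ of dimension $k+e$, together with a smooth proper map $\sigma\colon\mathcal Z\to\mathcal N$ with image $\mathcal K$, such that the following holds. For every $z\in\mathcal Z$, there are an adapted chart centered at $\sigma(z)$ and coordinates $(s,y,u)\in\mathbb R^\ell\times\mathbb R^{k-\ell}\times\mathbb R^e$ centered at $z$ in which

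$$\sigma(s,y,u)=(s^2,y,0). \tag{2.2}$$

Properness ensures that (1.4) inherits compact sublevel sets from (1.3).

The form (2.2) can then be achieved, with coordinates that need not be centered, in *every* adapted chart containing $\sigma(z)$. Indeed, for an active coordinate $x_i'$ we use the square root $s_j\sqrt{a_j\circ\sigma}$ provided by (2.1). For an inactive one we use $\sqrt{x_i'\circ\sigma}$. Notice also that $s_j^2$ has exactly two smooth square roots near any point, namely $\pm s_j$.

**Example 2.3.** Suppose that smooth functions $h_1,\dots,h_r$ are nonnegative on $\mathcal K$. Suppose further that, near each $q\in\mathcal K$, those which vanish at $q$ agree on $\mathcal K$ with positive multiples of $x_1,\dots,x_\ell$, one for each coordinate. Then

$$\mathcal Z=\{(q,s)\in\mathcal K\times\mathbb R^r : h(q)=s^2\}$$

is a slack manifold with excess zero. This covers every set described by finitely many classical constraints satisfying LICQ.

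We call $p$ a *nondegenerate minimizer* of (1.3) if it is a KKT point at which LICQ, strict complementarity and the second-order sufficient condition of [3] hold. The usual properties of squared slack variables are local, so they extend directly.

**Proposition 2.4.** Let $\mathcal Z$ be a slack manifold with excess $e$, and let $g(p)=\sigma(z)$.

1. The point $p$ is a local minimizer of (1.3) if and only if $(p,z)$ is one of (1.4).
2. LICQ holds for (1.3) at $p$ if and only if it holds for (1.4) at $(p,z)$.
3. If $(p,z)$ satisfies the first- and second-order necessary conditions of (1.4), then $p$ is a KKT point of (1.3).
4. If $p$ is a nondegenerate minimizer, then the reduced Hessian of (1.4) is positive semidefinite, with a kernel of dimension exactly $e$.

*Proof.* The first claim holds because $\sigma\colon\mathcal Z\to\mathcal K$ is continuous and open. The image of $\sigma'(z)$ is the space of $y$-directions, denoted by $T^0_{g(p)}\mathcal K$ in [3]. In both problems, LICQ says that this space and the image of $g'(p)$ span $T_{g(p)}\mathcal N$. This proves the second claim.

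In charts, the Lagrangian of (1.4) is $L(p,\mu)-\mu\,\sigma(z)$, where $L=f+\mu\,g$. Stationarity in $z$ means $\mu=(-\lambda,0,\eta)$ with $\lambda\in\mathbb R^\ell$. The sign condition for (1.3) is then $\lambda\ge0$. The reduced Hessian is

$$L''(p,\mu)[v,v]+2\sum_j\lambda_j\,\delta s_j^2\qquad\text{on}\qquad\{(v,\delta s,\delta y,\delta u): g'(p)\,v=(0,\delta y,0)\}.$$

The remaining claims can be read off from this formula. ∎

**Theorem 2.5.** Every $\mathcal K$ has a slack manifold with excess $\binom k2$.

*Proof.* For an adapted chart, put

$$\widetilde{\mathcal U}=\{(s,y):(s^2,y,0)\in\psi(\mathcal U)\},\qquad \kappa(s,y)=\psi^{-1}(s^2,y,0). \tag{2.3}$$

The map $\kappa$ identifies $\mathcal K\cap\mathcal U$ with the quotient of $\widetilde{\mathcal U}$ by the group $G=\{\pm1\}^\ell$ of sign changes.

Call a local diffeomorphism between two such sets a *transition* if it commutes with their maps to $\mathcal K$. By (2.1), any two points with the same image are related by a transition. Since smooth square roots are unique up to sign, the germs of transitions from $\widetilde{\mathcal U}$ to itself are exactly the germs of elements of $G$.

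Consequently, the pull-back of the Euclidean metric from one of these sets to another does not depend on the transition used. Combining these pull-backs with a partition of unity on $\mathcal N$, we obtain Riemannian metrics on all $\widetilde{\mathcal U}$ for which every transition is an isometry.

The group $G$ acts freely on the bundle of orthonormal frames of $\widetilde{\mathcal U}$. The transitions glue the resulting quotients to a manifold $\mathcal Z$ over $\mathcal K$. Locally, $\mathcal Z$ is $\widetilde{\mathcal U}\times O(k)$ and its projection is $\kappa$, so (2.2) holds with $e=\dim O(k)$. The projection is proper because $O(k)$ is compact and $\mathcal K$ is closed. ∎

## 3 Parametrizations Preserving Nondegeneracy

One might hope to avoid the kernel in Proposition 2.4 by using a different kind of substitution. The next result excludes this, already for $g=\mathrm{id}_{\mathcal N}$. Its openness assumption is the condition which prevents spurious local minimizers; see [15].

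**Theorem 3.1.** Let $\sigma\colon\mathcal Z\to\mathcal N$ be smooth and proper with image $\mathcal K$, and open as a map onto $\mathcal K$. The following are equivalent.

1. Whenever $\sigma(z)$ is a nondegenerate minimizer of a smooth function $f$ on $\mathcal K$, the Hessian of $f\circ\sigma$ at $z$ is positive definite.
2. $(\mathcal Z,\sigma)$ is a slack manifold with excess zero.

*Proof.* By Proposition 2.4, the second statement implies the first.

Assume the first statement. Use charts centered at $z$ and $\sigma(z)$, the latter adapted, and write $\sigma=(X,Y,0)$. Since $X\ge0$, we have $X'(0)=0$, and the quadratic forms $Q_j=\frac12X_j''(0)$ are positive semidefinite. Choosing $f=\sum_jx_j+|y|^2$ near $\sigma(z)$, we find

$$|\zeta|^2\le C\Big(\sum_jX_j(\zeta)+|Y(\zeta)|^2\Big)\quad\text{for small }\zeta. \tag{3.1}$$

In particular, $\sigma$ is an immersion over points of index zero, and $\dim\mathcal Z\le k$.

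Let $(a,b)\in\mathbb R_+^\ell\times\mathbb R^{k-\ell}$ and $t_i\searrow0$. By openness, there are $\zeta_i\to0$ with $\sigma(\zeta_i)=(t_i^2a,t_ib,0)$ for large $i$. By (3.1), the sequence $\zeta_i/t_i$ has an accumulation point $v$, which satisfies $(Q(v),Y'(0)v)=(a,b)$.

Choose such vectors $v_1,\dots,v_k$ for the $k$ unit vectors $(a,b)$. By semidefiniteness, $v_i$ lies in the kernel of $Q_j$ for $i\ne j$. It follows that the $v_i$ are linearly independent, so they form a basis. In this basis,

$$X_j=\zeta_j^2+O(|\zeta|^3),\qquad Y=(\zeta_{\ell+1},\dots,\zeta_k)+O(|\zeta|^2).$$

Put $c_j=\frac12\,\partial X_j/\partial\zeta_j$. Then $(c,Y)$ is a chart, which we restrict to a small cube. Since $X_j\ge0$, we have $\{X_j=0\}\subset\{c_j=0\}$. We claim that these sets agree near $0$. The Jacobian determinant of $(X,Y)$ in this chart is

$$J=2^\ell c_1\cdots c_\ell+O\big(|(c,Y)|^{\ell+1}\big).$$

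It does not vanish where all $X_j$ are positive, because $\sigma$ is an immersion there.

If $\ell=1$, then $\{J=0\}$ is a smooth hypersurface through $0$, contained in $\{X_1=0\}\subset\{c_1=0\}$. This proves the claim in that case.

For $\ell\ge2$, fix $j$ and signs $\epsilon_i$ for $i\ne j$, and consider the connected set

$$\mathcal O=\{c_j=0,\ \epsilon_ic_i>0\text{ for } i\ne j\}.$$

For small $t>0$, the function $J$ changes sign on the segment given by $Y=0$, $|c_j|\le t$ and $c_i=\epsilon_it$ for $i\ne j$. All $X_i$ with $i\neq j$ are positive on this segment. Hence $X_j$ has a zero on it, and this zero lies in $\mathcal O$.

The zero set of $X_j$ in $\mathcal O$ is thus nonempty and closed. Its points lie over corners of index one, so it is also open, by the case already treated. Therefore $X_j$ vanishes on $\mathcal O$. Varying the signs and taking closures proves the claim.

Since $X_j\ge0$ vanishes on $\{c_j=0\}$, we can write $X_j=c_j^2b_j$ with $b_j$ smooth and $b_j(0)=1$. The coordinates $s_j=c_j\sqrt{b_j}$ and $Y$ give (2.2) with $e=0$. ∎

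## 4 The Sign Involutions

In (1.2), the sign of each slack variable can be reversed. The following lemma describes what remains of this symmetry for a general slack manifold.

**Lemma 4.1.** Suppose that $\mathcal K$ has a slack manifold with excess $e$. Then there is a locally trivial bundle $\mathcal E\to\mathcal K$ whose fibre $\mathcal X$ is a nonempty compact $e$-manifold, with the following structure. Each local facet $\beta$ at a point $q$ determines an involution $r_{q,\beta}$ of $\mathcal E_q$, depending continuously on $(q,\beta)$. At a corner of index $\ell$, these involutions define a free action of $\{\pm1\}^\ell$.

*Proof.* Fix an adapted chart. Let $\mathcal Z_{\mathcal U}$ consist of all tuples $(z,\hat s_1,\dots,\hat s_\ell)$, where $\sigma(z)\in\mathcal U$ and $\hat s_j$ is the germ at $z$ of a smooth square root of $x_j\circ\sigma$. This is a $2^\ell$-sheeted covering of $\sigma^{-1}(\mathcal U)$, on which sign changes act freely. With $\widetilde{\mathcal U}$ as in (2.3), the map

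$$\mathcal Z_{\mathcal U}\to\widetilde{\mathcal U},\qquad (z,\hat s)\mapsto\big(\hat s(z),\,y(\sigma(z))\big)$$

is proper and surjective. By (2.2) it is a submersion. Ehresmann's theorem shows that it is a locally trivial bundle.

Restrict this bundle to $\{s\ge0\}$, which $\kappa$ maps homeomorphically onto $\mathcal K\cap\mathcal U$. An element of the fibre over $q$ is now a point of $\sigma^{-1}(q)$, together with a choice of square root for each local facet at $q$.

On chart overlaps, we identify these choices by multiplication with the positive functions $\sqrt{a_j\circ\sigma}$ from (2.1). The identifications are continuous and compatible on triple overlaps, so they define $\mathcal E$. Let $r_{q,\beta}$ reverse the root belonging to $\beta$. In a chart this is the restriction of a sign change of $\mathcal Z_{\mathcal U}$, which gives continuity and freeness. ∎

**Example 4.2.** Let $\mathcal K\subset\mathbb R^2$ be a teardrop, i.e., a disk with exactly one corner of index two. Then $\mathcal E$ is trivial. If $e=0$, then $\mathcal X$ is finite, so the involution is constant along the boundary curve. The two involutions at the tip therefore coincide, which contradicts freeness. Together with Theorem 2.5, this gives $e(2)=1$.

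In dimension four, the same obstruction encodes an undecidable problem. We use Slobodskoi's theorem in the form of [5, Thm. 2.1]: there is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word has a nontrivial image in some finite quotient.

Fix a compact, connected, oriented $4$-manifold $\mathcal N$ with fundamental group $\Gamma$. Represent a word $\gamma$ by an embedded loop with tubular neighborhood $(\mathbb R/\mathbb Z)\times\mathbb R^3$, and put

$$\mathcal K_\gamma=\mathcal N\setminus\{(\theta,v): 0\le\theta\le1,\ |v|<1+\theta(1-\theta)\}.$$

Near $\theta=0$, this set is described by the two inequalities $|v|\ge1\pm\theta-\theta^2$. It is therefore a compact submanifold with corners of index at most two. By general position, its fundamental group is $\Gamma$.

**Theorem 4.3.** The set $\mathcal K_\gamma$ has a slack manifold with excess zero if and only if $\gamma$ survives in a finite quotient of $\Gamma$. Hence no algorithm decides, given $\gamma$, whether $\mathcal K_\gamma$ has a parametrization with the equivalent properties of Theorem 3.1.

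*Proof.* If the excess is zero, then $\mathcal E$ is a finite covering. Suppose that $\gamma$ dies in all finite quotients. Then $\mathcal E$ is trivial over the boundary loop $\theta\mapsto(\theta,(1+\theta(1-\theta))v_0)$, where $|v_0|=1$. This leads to the contradiction of Example 4.2.

Conversely, suppose that $\gamma$ has order $d\ge2$ in a finite quotient. Let $\mathcal K'$ be the preimage of $\mathcal K_\gamma$ in the corresponding regular covering of $\mathcal N$. Each boundary component of $\mathcal K'$ is a cyclic chain of $d$ embedded facets $[0,1]\times\mathbb S^2$. The two local facets at a corner belong to different members of this chain.

For each facet, use a partition of unity to combine its defining coordinates in small adapted charts, taking the constant $1$ in charts which miss it. The resulting functions satisfy the assumptions of Example 2.3. Composing the slack manifold of $\mathcal K'$ with the finite covering gives one for $\mathcal K_\gamma$. ∎

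The excess cannot be bounded in terms of the number of active constraints either. To see this, we use the Borsuk–Ulam theorem of Conner and Floyd [9, §33]: a continuous map from $\mathbb S^j$ to a manifold of dimension less than $j$ identifies a pair of antipodal points.

**Proposition 4.4.** For every $k\ge4$, there is a compact $k$-dimensional $\mathcal K\subset\mathbb S^k$ with corners of index at most two, all of whose slack manifolds have excess at least $\lfloor k/2\rfloor-1$.

*Proof.* Put $j=\lfloor k/2\rfloor-1$ and use Whitney's theorem to embed $\mathcal P=\mathbb{RP}^j\subset\mathbb{RP}^{j+1}\subset\mathbb S^k$. The normal bundle of $\mathcal P$ splits as $\mathcal L\oplus\mathcal L^\perp$, where the unit vectors of the line bundle $\mathcal L$ form the double covering $\mathbb S^j\to\mathcal P$. Since $\mathcal L^\perp$ has rank greater than $j$, it has a unit section $\nu$.

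Identify the normal bundle with a tubular neighborhood. Obtain $\mathcal K$ by removing, in each fibre, the two open balls $|v-\omega|^2<2$ centered at the unit vectors $\omega$ of $\mathcal L$. The section $\nu$ consists of corners of index two, whose local facets are labeled by these vectors $\omega$.

The set $\mathcal K$ is a deformation retract of $\mathbb S^k\setminus\mathcal P$. Since $2j+1<k$, the map $\nu\colon\mathcal P\to\mathcal K$ is null-homotopic by general position. Thus $\mathcal E$ is trivial along $\nu$. For a fixed $\xi\in\mathcal X$, we obtain a continuous map $\mathbb S^j\to\mathcal X$, $\omega\mapsto r_\omega(\xi)$. By freeness, $r_\omega(\xi)\ne r_{-\omega}(\xi)$ for all $\omega$. Hence $e\ge j$. ∎

## 5 A Convex Body with Permuted Facets

A quadratic bound requires many constraints that can be interchanged while they remain active. Corners of index $k-2$ form surfaces, which leave enough room for this.

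**Lemma 5.1.** Let $k\ge5$. There is a compact convex submanifold with corners $\mathcal K\subset\mathbb R^k$ of dimension $k$, and a corner $q_0$ with local facets $1,\dots,k$, such that the following holds. For every $T\subset\{1,\dots,k\}$ with $|T|=k-2$ and every transposition $\tau$ of $T$, there is a loop at $q_0$ along which the local facets in $T$ continue as distinct local facets, with $j$ returning as $\tau(j)$.

*Proof.* We first construct a multivalued function on the sphere and then use its maximum to perturb the Euclidean norm.

*Step 1: the loops.* Identify an open subset of $\mathbb S^{k-1}$ with $\{\xi\in\mathbb R^k:\sum_j\xi_j=0\}$. Near a small closed ball $\mathcal B_0$ about $0$, consider the positive functions $\rho_j=1+\xi_j$. The set where exactly the functions indexed by $T$ are maximal is a two-dimensional cone.

For each pair $(T,\tau)$, choose two radii of $\mathcal B_0$ in this cone, with all chosen radii distinct. Join the two radii smoothly by an arc outside $\mathcal B_0$. Since $k-1\ge4$, the arcs can be chosen embedded and disjoint. We obtain a union $\Lambda$ of loops at $0$.

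Let $\mathcal B$ be a compact neighborhood of $\Lambda$, consisting of $\mathcal B_0$ and thin tubes around the arcs. Let $\widetilde{\mathcal B}\to\mathcal B$ be the $k$-sheeted covering with monodromy $\tau$ along the loop $(T,\tau)$. The $\rho_j$ define a function $\rho$ on the part of $\widetilde{\mathcal B}$ over $\mathcal B_0$. We extend it to $\widetilde{\mathcal B}$ and refer to its local representatives as *branches*.

Along the arc $(T,\tau)$, first extend the values so that the branches in $T$ coincide, are positive, and exceed the other two. Next, extend the normal derivatives so that those of the branches in $T$ remain affinely independent. This amounts to joining two $(k-3)$-frames in the conormal bundle of the arc, which has rank $k-2$. It is possible because the space of such frames is connected.

Extend these first-order data smoothly to the tubes, using a partition of unity at their ends. Finally, lower all branches near $\partial\mathcal B$, away from $\Lambda$, until they are negative there. Add the branch $\rho_0=0$, defined on the entire sphere.

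*Step 2: general position.* Call a point *regular* if the branches attaining the maximum there have affinely independent differentials. All points of $\Lambda$ are regular. Hence so are all points of some compact neighborhood $\mathcal W$ of $\Lambda$, and this persists under $C^1$-small perturbations.

Let $\chi$ be a smooth function which vanishes near $\Lambda$ and is positive outside the interior of $\mathcal W$. Embed $\widetilde{\mathcal B}$ in a Euclidean space, and replace $\rho$ by $\rho+\chi P$, where $P$ is a polynomial of degree at most $k$.

The values of $P$ at the $k$ points of a fibre can be prescribed independently. By parametric transversality, for almost every $P$, all coincidences between branches are transversal on $\{\chi>0\}$. If $P$ is also small, then every point is regular, and the branches $\rho_1,\dots,\rho_k$ are still negative near $\partial\mathcal B$.

*Step 3: the body.* Let $\bar\rho\colon\mathbb S^{k-1}\to\mathbb R$ be the maximum of all branches. For $\varepsilon>0$, define

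$$\phi(v)=|v|^2\big(1+\varepsilon\bar\rho(v/|v|)\big)^2,\qquad\phi(0)=0,\qquad\mathcal K=\{\phi\le1\}.$$

Away from $0$, the function $\phi$ is locally a maximum of smooth functions with Hessians $2\,\mathrm{id}+O(\varepsilon)$, uniformly in $v$. For small $\varepsilon$, it is therefore convex on every line missing $0$. By continuity it is convex on $\mathbb R^k$.

In polar coordinates $v=t\omega$, the set $\mathcal K$ is locally described by $1+\varepsilon\rho_j(\omega)-1/t\le0$. By regularity, the differentials $(\varepsilon\rho_j'(\omega),t^{-2})$ of the active constraints are linearly independent. Thus $\mathcal K$ is a submanifold with corners whose local facets correspond to the maximal branches. The radial image of $\Lambda$ on its boundary provides $q_0$ and the required loops. ∎

## 6 Symmetric Polynomials and a Degree Estimate

In this section, $R$ is a polynomial ring over $\mathbb F$ in variables $t_j$ of degree one. We denote its elementary symmetric polynomials by $w_1,w_2,\dots$ and the ideal they generate by $I$.

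We use two standard facts for a ring with $\nu$ variables. First, any $\nu$ homogeneous polynomials of positive degree which generate an ideal of finite codimension form a regular sequence. That is, each is a non-zero-divisor modulo the preceding ones. This applies to $w_1,\dots,w_\nu$.

Second, let $\tau_i$ interchange $t_i$ and $t_{i+1}$. The divided differences $\partial_iP=(P+\tau_iP)/(t_i+t_{i+1})$ act on $R/I$. The Schubert polynomials $\mathfrak S_\pi$, indexed by permutations, form a basis of $R/I$. One has $\partial_i\mathfrak S_\pi=\mathfrak S_{\pi\tau_i}$ if $\pi(i)>\pi(i+1)$, and $\partial_i\mathfrak S_\pi=0$ otherwise; see [16]. In particular, only the constants in $R/I$ are annihilated by all $\partial_i$.

**Lemma 6.1.** Let $P\in\mathbb F[t_1,\dots,t_\nu]$ be homogeneous of degree $m$, where $1\le m\le\nu-2$. Each of the following conditions implies $P\in I$:

(a) $\tau P\equiv P$ modulo $I$ for all transpositions $\tau$;

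(b) $P\in I+(t_j)$ for all $j$.

*Proof.* In degrees at most $\nu-2$, the ideal $I$ agrees with $I'=(w_1,\dots,w_{\nu-2})$. For $i\ne j$, the ideal $I'+(t_i,t_j)$ has finite codimension, since setting $t_i=t_j=0$ leaves the elementary symmetric polynomials of the other variables. Consequently, $t_i+t_j$ is a non-zero-divisor modulo $I'$, and $t_i$ is a non-zero-divisor modulo $I'+(t_j)$.

Under (a), we have $(t_i+t_{i+1})\,\partial_iP\in I'$, and hence $\partial_iP\in I'$, for all $i$. Since $P$ has positive degree, it lies in $I$.

Under (b), suppose that $P\equiv t_1\cdots t_{j-1}P_j$ modulo $I'$, as is the case for $j=1$. Since $P\in I'+(t_j)$, cancellation gives $P_j\in I'+(t_j)$. Induction yields $P\in I'+(t_1\cdots t_\nu)$. As $m<\nu$, this means $P\in I'$. ∎

Now let $R=\mathbb F[t_1,\dots,t_k]$, and let $H=H^0\oplus\dots\oplus H^e$ be a finite-dimensional graded vector space. We consider $R$-linear differentials of total degree one on $R\otimes H$ of the form

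$$D=D_1+D_2+\cdots, \tag{6.1}$$

where the matrix entries of $D_m$ are homogeneous polynomials of degree $m$. Thus $D_m$ lowers the degree in $H$ by $m-1$.

**Proposition 6.2.** Suppose that the cohomology of $(R\otimes H,D)$ is nonzero and finite-dimensional. If all entries of $D_1,\dots,D_c$ belong to $I$, then

$$e\ \ge\ \sum_{j=1}^k\min\{j-1,\,c\}.$$

*Proof.* Put $M_j=R/(w_1,\dots,w_j)\otimes H$, so that $M_0=R\otimes H$. Since the $w_j$ form a regular sequence, there are short exact sequences of complexes

$$0\to M_{j-1}\xrightarrow{\,w_j\,}M_{j-1}\to M_j\to0.$$

They induce exact sequences

$$H^a(M_{j-1})\to H^a(M_j)\xrightarrow{\,\Delta\,}H^{a+1-j}(M_{j-1})\xrightarrow{\,w_j\,}H^{a+1}(M_{j-1}).$$

Suppose that $b$ is the highest degree in which $M_{j-1}$ has nonzero cohomology. Then $H^a(M_j)=0$ for $a>b+j-1$, and $\Delta$ maps $H^{b+j-1}(M_j)$ onto $H^b(M_{j-1})$. Starting with $M_0$, we can therefore choose nonzero classes $\zeta_j\in H^*(M_j)$ of highest degree such that $\Delta\zeta_j=\zeta_{j-1}$.

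Define the *height* of a nonzero element of $M_j$ as the largest $a$ for which its component in $R/(w_1,\dots,w_j)\otimes H^a$ is nonzero. Let $h_j\in\{0,\dots,e\}$ be the smallest height of a cocycle representing $\zeta_j$.

Lift such a cocycle to an element $v\in M_{j-1}$ of the same height. By the definition of $\Delta$, we have $Dv=w_jv'$, where $v'$ represents $\zeta_{j-1}$. Since $w_j$ is a non-zero-divisor modulo $(w_1,\dots,w_{j-1})$, the elements $v'$ and $Dv$ have the same height.

Every element of $I$ of degree at most $j-1$ lies in $(w_1,\dots,w_{j-1})$. Hence $D_m$ vanishes on $M_{j-1}$ for $m\le\min\{j-1,c\}$. Each remaining $D_m$ lowers the height by at least $\min\{j-1,c\}$. We conclude that

$$h_{j-1}\le h_j-\min\{j-1,c\}.$$

Summation over $j$ proves the claim. ∎

## 7 The Quadratic Lower Bound

We recall how an action gives rise to a differential of the form (6.1); compare [8] and [1]. Let $r_1,\dots,r_k$ be commuting involutions of a space $\mathcal X$ with singular cochain complex $(C^*(\mathcal X),d)$. On $R\otimes C^*(\mathcal X)$, consider

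$$d+\delta,\qquad\delta=\sum_jt_j(\mathrm{id}+r_j^*). \tag{7.1}$$

In characteristic two, this operator has square zero.

The complex (7.1) is the dual of $W\otimes_GC_*(\mathcal X)$. Here $G=\{\pm1\}^k$, and $W$ is the tensor product of the standard free resolutions of $\mathbb F$ for the $k$ factors. If the action is free and $\mathcal X$ is a manifold, then $C_*(\mathcal X)$ consists of free $\mathbb F[G]$-modules. The cohomology of (7.1) is then $H^*(\mathcal X/G)$.

Put $H=H^*(\mathcal X)$. By splitting the cochain complex, choose chain maps $\iota\colon H\to C^*(\mathcal X)$ and $\pi\colon C^*(\mathcal X)\to H$ inducing the identity in cohomology, and a map $h$ of degree $-1$, such that

$$\mathrm{id}+\iota\pi=dh+hd,\qquad h\iota=0,\qquad\pi h=0,\qquad h^2=0.$$

The homological perturbation lemma (see, e.g., [10]) states that

$$D=\sum_{m\ge1}\pi\,\delta(h\delta)^{m-1}\iota \tag{7.2}$$

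is a differential on $R\otimes H$. It also states that $\sum_{m\ge0}(h\delta)^m\iota$ and $\sum_{m\ge0}\pi(\delta h)^m$ are mutually inverse homotopy equivalences between $(R\otimes H,D)$ and (7.1). All sums are finite on each element, because $h$ lowers the cochain degree.

We call (7.2) the *model* of the action. The formula shows that omitting an involution amounts to setting its variable to zero. Likewise, interchanging two involutions interchanges their variables.

**Lemma 7.1.** Suppose that two actions on a compact manifold $\mathcal X$ are joined by a continuous family of actions. Then their models satisfy $\Phi D^{(0)}=D^{(1)}\Phi$ for an $R$-linear map $\Phi$ whose constant term is $\mathrm{id}_H$.

*Proof.* The family is an action on $[0,1]\times\mathcal X$, whose cohomology we identify with $H$. Restriction to either end is a chain map of the complexes (7.1). Composing with the equivalences above gives degree-preserving chain maps $\Phi_0,\Phi_1$ from the model of the cylinder to the models of its ends.

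Both maps have constant term $\mathrm{id}_H$. The difference $\Phi_0-\mathrm{id}$ lowers the degree in $H$ and is therefore nilpotent. We may thus take $\Phi=\Phi_1\Phi_0^{-1}$. ∎

We can now complete the proof of (1.5). Its lower bound is void for $k\le4$.

**Theorem 7.2.** Let $k\ge5$. Every slack manifold for the convex body $\mathcal K\subset\mathbb R^k$ of Lemma 5.1 has excess

$$e\ \ge\ \binom k2-6.$$

*Proof.* Since $\mathcal K$ is contractible, the bundle of Lemma 4.1 is trivial. All involutions $r_{q,\beta}$ therefore act on one compact $e$-manifold $\mathcal X$.

Let $(R\otimes H,D)$ be the model of the free action at $q_0$. The space $H$ is concentrated in degrees $0,\dots,e$. The cohomology of the model is $H^*(\mathcal X/G)$, which is nonzero and finite-dimensional.

For $T\subset\{1,\dots,k\}$, let $D|_T$ be obtained by setting $t_j=0$ for $j\notin T$. Let $I_T$ be the ideal generated by the elementary symmetric polynomials in the remaining variables. Restriction maps $I$ onto $I_T$.

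Suppose that $|T|=k-2$ and that $\tau$ is a transposition of $T$. The corresponding loop of Lemma 5.1 gives a continuous family of actions from $(r_j)_{j\in T}$ to $(r_{\tau(j)})_{j\in T}$. Lemma 7.1, applied over $\mathbb F[t_j: j\in T]$, yields

$$\Phi\cdot D|_T=\tau(D|_T)\cdot\Phi, \tag{7.3}$$

where $\Phi$ has constant term $\mathrm{id}_H$ and $\tau$ acts on the matrix entries.

We claim that all entries of $D_m$ lie in $I$ for $1\le m\le k-4$. Assume this for all smaller values of $m$, and compare the terms of polynomial degree $m$ in (7.3) modulo $I_T$. Every product involving a nonconstant term of $\Phi$ vanishes by the induction hypothesis. What remains is

$$D_m|_T\equiv\tau(D_m|_T)\pmod{I_T}.$$

This holds for all transpositions of $T$, and $m\le|T|-2$. By Lemma 6.1(a), the entries of $D_m|_T$ lie in $I_T$.

Since $T$ was an arbitrary set of size $k-2$, Lemma 6.1(b) gives the same conclusion for all sets of size $k-1$. A second application gives it for $\{1,\dots,k\}$. This proves the claim.

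Finally, Proposition 6.2 with $c=k-4$ yields

$$e\ge\sum_{j=1}^k\min\{j-1,k-4\}=\binom k2-(1+2+3).\qquad∎$$

For $k=100$, for instance, the smallest excess of this body lies between $4944$ and $4950$. Yet near each of its points, the body is described by at most $100$ convex inequalities satisfying LICQ.

**Remark 7.3.** Vector-valued slack variables do not help. Suppose that (2.2) is relaxed to $x_j=|s_j|^2$, where the $s_j$ are disjoint blocks of coordinates. The sets $\{s_j=0\}$ are the preimages of the local facets and meet transversally, so their real projective blow-up is globally defined. On the blow-up, $s_j=\varrho_j\omega_j$ holds locally with $\varrho_j\in\mathbb R$ and $|\omega_j|=1$. Thus $x_j=\varrho_j^2$, and we obtain a slack manifold of the same dimension.

**Remark 7.4.** The charts (2.3) make $\mathcal K$ a compact orbifold. Suppose that this orbifold is the quotient of a compact manifold by a compact Lie group acting with finite stabilizers. By the slice theorem, that manifold is a slack manifold whose excess is the dimension of the group. For the body of Lemma 5.1, the group therefore has dimension at least $\dim O(k)-6$.

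## 8 Conclusion and Outlook

Manifold-valued inequality constraints can always be converted into equality constraints by squared slack variables. Unlike in the classical case, the conversion may force redundant variables, and in the worst case their number is $\binom k2$ up to an error of at most six. Redundancy can be avoided exactly when some proper open parametrization preserves nondegenerate minimizers, and this property is undecidable in dimension four. These results give a reason to develop algorithms which treat the corners directly, such as the extension of the SQP method of [18] proposed in [3].

We have not determined whether $e(k)=\binom k2$ holds exactly. Moreover, Theorem 7.2 concerns parametrizations with the local form (2.2) or that of Remark 7.3. It remains open how small the excess can be if one only requires second-order stationary points of (1.4) to yield KKT points of (1.3).
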